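# Two-Stage Least Squares in Input Sparsity Time, Down to the Weak Instrument Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ observations of $p$ endogenous regressors, $k$ instruments and any number of controls, with $d$ columns in total and at most $s$ nonzero entries per row, we compute the two-stage least squares estimator to high accuracy in time
$$\widetilde O\Big(d^{\omega}+\big(ns+d^{(\omega+7)/4}\big)\big(1+F^{-1/2}\big)\Big).$$
Here $\omega$ is the matrix multiplication exponent. The parameter $F$ measures instrument strength, and it is at least $1$ whenever the usual first-stage statistic is. For $F=\Omega(1)$ the bound is $\widetilde O(ns+d^{2.372})$, which is the running time of ordinary least squares. Earlier methods lose polynomial factors in this regime.

The algorithm combines leverage score sampling, variance reduction and a proximal point method. It also applies to off-policy least-squares temporal difference learning. Finally, we show that methods which precondition with sampled rows need $\Omega(F^{-1/2})$ passes over the data, even if they may process a constant fraction of the rows for free.

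## 1 Introduction

Instrumental variable (IV) regression is the standard way to fit a linear model whose regressors are correlated with the noise. It is a basic tool of causal inference. It also underlies linear policy evaluation, since least-squares temporal difference learning (LSTD) is an IV estimator [BB96].

Ordinary least squares with $n$ rows, $d$ columns and $s$ nonzeros per row can be solved to high accuracy in time $\widetilde O(ns+d^\omega)$, whatever its condition number [CW13, NN13, CLM+15]. These algorithms use the fact that a small sample approximates a sum of positive semidefinite terms with relative error. IV regression instead inverts a cross-moment matrix. Its terms cancel, so its singular values can lie far below the error of any small sample. In this paper we obtain the least squares running time despite this cancellation.

**Definition 1 (The IV Problem).** The input consists of controls $W\in\mathbb R^{n\times r}$, instruments $Z\in\mathbb R^{n\times k}$, regressors $X\in\mathbb R^{n\times p}$ and responses $y\in\mathbb R^n$, where $r\ge0$ and $1\le p\le k$. The matrices $[W\ Z]$ and $[W\ X]$ have full column rank. The *two-stage least squares (2SLS) estimator* is
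$$(\theta_*,\beta_*)=\operatorname*{argmin}_{\theta,\beta}\ \|P_{[W\,Z]}(y-X\theta-W\beta)\|^2,$$
where $P_Y$ denotes the orthogonal projector onto the range of $Y$.

**Definition 2 (Approximate Solution).** A pair $(\theta,\beta)$ is an *$\epsilon$-solution* if
$$\|X(\theta-\theta_*)+W(\beta-\beta_*)\|\le\epsilon\|y\|.$$

**Definition 3 (Problem Parameters).** Let $D=[W\ Z\ X]$, let $d=r+k+p$, and let $s$ be the largest number of nonzeros in a row of $D$. Let $M=I-P_W$ and $P=P_{MZ}$, so that $P_{[W\,Z]}=P_W+P$. Define
$$\sigma=\min_{\theta\ne0}\frac{\|PX\theta\|}{\|MX\theta\|},\qquad F=\frac{n\sigma^2}{k}.$$
We assume $\sigma>0$, which makes the estimator unique.

Thus $\sigma$ is the smallest canonical correlation between the regressors and the instruments after the controls are removed. The usual first-stage statistic of Cragg and Donald [CD93] is
$$\mathrm{CD}=\frac{n-r-k}{k}\cdot\frac{\sigma^2}{1-\sigma^2},$$
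and solving for $\sigma^2$ gives $F\ge\min\{1,\mathrm{CD}\}$. Instruments are conventionally called weak when this statistic is below about $10$ [SS97, SY05]. So $F\ge1$ holds on every dataset that passes the usual test. It still allows $\sigma$ to be as small as $\sqrt{k/n}$.

Throughout, $\widetilde O$ hides factors polylogarithmic in $n/(\epsilon\sigma)$, and time counts operations on real numbers. We let $\omega\in(2,3]$ be any constant for which $d\times d$ matrices can be multiplied in time $O(d^\omega)$, for example $\omega=2.372$.

### 1.1 Previous Results

Solving a sketched IV problem in place of the original one inflates the variance of the estimator [LN22]. Stochastic approximation methods [CRHB24] have polynomial dependence on $1/\epsilon$. Variance-reduced methods for saddle points and policy evaluation converge linearly, at rates that depend on condition numbers of the data [PB16, DCL+17, AM22, MOP24].

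Known techniques give the following high-accuracy bounds without such condition numbers. Logarithms and an additive $d^\omega$ are omitted.

| Method | Time |
|---|---|
| Form all moment matrices | $n\min\{s^2,d^{\omega-1}\}$ |
| Solve the $p$ first-stage regressions | $pns$ |
| Whiten by a sketch, then run a Krylov method | $(ns+d^2)/\sigma$ |
| Whiten by a sketch, then run mini-batch variance-reduced extragradient with leverage score sampling | $ns+(s\sqrt{nd}+d^2)/\sigma$ |

We have not seen the last bound written down for 2SLS, but we treat it as known. Rectangular matrix multiplication improves the exponents of the first two methods on dense data, but that approach costs at least $nd$.

### 1.2 Our Results

*Can 2SLS be computed as quickly as least squares whenever the instruments are strong enough to be used?* We show that it can.

**Theorem 1 (Running Time for 2SLS).** Algorithm 3 outputs an $\epsilon$-solution with high probability, without being given $\sigma$, in time
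$$\widetilde O\Big(d^{\omega}+\big(ns+d^{(\omega+7)/4}\big)\big(1+F^{-1/2}\big)\Big).$$

We have $(\omega+7)/4\le\omega$ whenever $\omega\ge7/3$. For $F=\Omega(1)$ the time is therefore $\widetilde O(ns+d^{2.372})$, or $\widetilde O(ns+d^3)$ without fast matrix multiplication. The term $ns$ is the input size when the rows have comparable sparsity. Least squares is the case $Z=X$, where $F\ge1$, so any improvement of this bound would also be one for least squares.

At $F=\Theta(1)$, the last bound in the table becomes $ns\sqrt{d/k}+d^2\sqrt{n/k}$. Theorem 1 removes both losses. For example, take $n=d^2$, $s=k=p=\sqrt d$ and $F=1$. The four bounds in the table are $d^3$, $d^3$, $d^{3.25}$ and $d^{2.75}$. Ours is $d^{2.5}$, the size of the input.

Our second result shows that sampling-based preconditioners cannot avoid the factor $F^{-1/2}$.

**Theorem 2 (Lower Bound).** There is a constant $c>0$ with the following property. Let $r=0$, $p=k\ge1/c$ and $n\ge k/c$. Fix any $Z$ with orthonormal columns and squared row norms at most $2k/n$. Consider a randomized algorithm that knows $Z$ and $y$, has unlimited computation, and adaptively

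- reads at most $cn$ rows of $X$, and
- multiplies at most $ck$ vectors by $X$ or $X^\top$.

Then on some input with $F\ge c^2/k^2$, it fails to output a $1$-solution with probability greater than $c$.

This is a query lower bound. It does not cover algorithms that keep drawing fresh rows, as ours does, and we prove no unconditional time lower bound for $F=o(1)$.

We also give three consequences of Theorem 1. In the Gaussian first-stage model with $k\ge3p$, we have $F=\Omega(1)$ except with probability $2e^{-\Omega(k)}$, however weak the instruments are. The running time extends to bias-adjusted 2SLS. It also extends to LSTD on arbitrary off-policy transitions.

### 1.3 Our Approach

After a change of basis, the task is to invert $A^\top A$, where $A$ is a whitened version of $Z^\top MX$ with singular values between $\sigma/2$ and $1$. As in [PB16, CJST19, JS19], we pass to a skew-symmetric system and apply variance reduction inside a proximal point loop [FGKS15, LMH15]. From Agarwal et al. [AKK+20] we take the technique of sampling variance-reduced terms by leverage scores, so that their variance is controlled by the sum of the scores and not by a condition number. Two obstacles remain.

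The first is that the leverage scores of $D$ can sum to $d$, while the statistical threshold involves only $k$. Projecting out the controls in advance is too expensive. We instead project them out by a short randomized recurrence inside each product with $A$. Noise introduced during the recurrence reaches the output through a fixed map of rank at most $k$. Sampling by the row norms of these maps makes the variance depend on $k$.

The second is that each iteration needs dense $d\times d$ products, and the usual methods take $1/\sigma$ iterations. We form a coarse explicit approximation of $A$ and treat it exactly within Tseng's splitting method [Tse00], as is done in optimization under similarity [KBB+22]. Balancing its cost against the number of iterations gives the exponent $(\omega+7)/4$.

The lower bound uses the idea of Braverman et al. [BHSW20] that an unexplored block of a Gaussian matrix hides its small singular values. In our model the rows that were read also shift this block by a known matrix of full rank. We handle the shift by weighting the Gaussian law by a squared determinant, which makes the relevant conditional expectation explicit.

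### 1.4 Paper Organization

Section 2 fixes notation. Section 3 constructs the two estimators of $A$. Section 4 gives a solver for a prescribed level of instrument strength, and Section 5 finds that level and proves Theorem 1. Section 6 proves Theorem 2. Section 7 contains the extensions.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. Row $i$ of a matrix $Y$ is $Y[i]$. A matrix is *cheap* if it and its transpose can be applied to a vector in time $\widetilde O(ns+d^2)$.

"With high probability" (w.h.p.) means that the failure probability is an arbitrarily small inverse polynomial in $n$ and in the reciprocals of the routine's accuracy parameters. Within a routine, $\widetilde O$ also hides logarithms of those parameters.

A *sampling matrix* with probabilities $q_i$ is a diagonal $n\times n$ matrix $S$ with independent entries, where $S_{ii}=1/q_i$ with probability $q_i$ and $S_{ii}=0$ otherwise. We only ever require lower bounds on the $q_i$. We can therefore round them up to powers of two that are at least $1/n$, and sample within each class by drawing geometric gaps. After linear-time preprocessing, drawing $S$ takes time $\widetilde O(1+\sum_iq_i)$ w.h.p.

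**Lemma 3 (Standard Tools).**

(a) In time $\widetilde O(ns+d^\omega)$ one can compute w.h.p. a matrix $G$ with $D^\top D\preceq G\preceq2D^\top D$.

(b) In time $\widetilde O(ns+d^2)$ one can compute w.h.p. factor-two overestimates of all squared row norms of a cheap matrix.

(c) If $q_i\ge\min\{1,\|Y[i]\|^2/\rho\}$ for all $i$, then $\mathbb E\|Y^\top(S-I)u\|^2\le\rho\|u\|^2$ for every fixed $u$.

(d) Let $Y$ have $O(d)$ columns and $\|Y\|\le3$, and let $\delta\in(0,1]$. If $q_i\ge\min\{1,C\delta^{-2}\|Y[i]\|^2\log(d/\zeta)\}$ for a large constant $C$, then $\|Y^\top(S-I)Y\|\le\delta$ with probability at least $1-\zeta$.

Part (a) follows from sparse subspace embeddings [CW13, NN13]. Part (b) is the Johnson–Lindenstrauss method of [SS08]. In (c), the expectation equals $\sum_i(q_i^{-1}-1)\|Y[i]\|^2u_i^2$. Part (d) is the matrix Bernstein inequality [Tro12].

## 3 Estimating the Cross-Moment Matrix

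Compute $G$ from Lemma 3(a). Take the inverse upper-triangular Cholesky factors of its principal submatrices on the $(W,Z)$ coordinates and on the $(W,X)$ coordinates. This takes time $O(d^\omega)$. After padding with zero rows, the factors have the form $[R_W\ R_Z]$ and $[R_W\ R_X]$ with the same $R_W$. Define
$$\bar W=DR_W,\qquad \bar Z=DR_Z,\qquad \bar X=DR_X.$$
These matrices are cheap, and we never form them. The matrices $\bar W$, $[\bar W\ \bar Z]$ and $[\bar W\ \bar X]$ have the same ranges as $W$, $[W\ Z]$ and $[W\ X]$, and their Gram matrices lie between $\frac12I$ and $I$. In particular, their squared row norms are their leverage scores up to a factor of two. Put
$$N=I-\bar W\bar W^\top,\qquad A=\bar Z^\top M\bar X,\qquad A_L=\bar Z^\top N^L\bar X,\qquad H=\bar X^\top P\bar X.$$
The integer $L\ge1$ will always be logarithmic, and $\widetilde O$ absorbs it.

**Lemma 4 (Normalization).**

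(a) We have $0\preceq N\preceq I$ and $\|N^L-M\|\le2^{-L}$. Hence $\|A_L\|\le1$ and $\|A_L-A\|\le2^{-L}$. For any $\delta>0$ there is a cheap matrix within $\delta$ of $P$.

(b) We have $A^\top A\preceq H\preceq2A^\top A$ and $\sigma/2\le\sigma_{\min}(A)\le\sigma$.

*Proof.* The matrix $N$ is the identity on the range of $M$, and its eigenvalues on the range of $W$ lie in $[0,\frac12]$. In the same way, for $Y=[\bar W\ \bar Z]$, the matrix $(I-YY^\top)^j$ is within $2^{-j}$ of $M-P$. This proves (a).

Since $\|M\bar Zv\|=\min_u\|\bar Zv+\bar Wu\|$, we have $\frac12I\preceq\bar Z^\top M\bar Z\preceq I$. The same holds for $\bar X$. The columns of $M\bar Z$ span the range of $P$, so $H=A^\top(\bar Z^\top M\bar Z)^{-1}A$. This gives the first claim of (b).

A change of basis gives $\sigma=\min_v\|P\bar Xv\|/\|M\bar Xv\|$. Hence $\sigma^2/2\le\lambda_{\min}(H)\le\sigma^2$, and the second claim follows. ∎

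We estimate products with $A_L$ by replacing each sum over rows with an independent sample.

> **Algorithm 1: $\mathtt{SampledProduct}(v)$**
>
> 1. Draw independent sampling matrices $S_1,\dots,S_{L+1}$, and let $u_0=\bar Xv$.
> 2. For $t=1,\dots,L$, let $u_t=u_{t-1}-\bar W\bar W^\top S_tu_{t-1}$.
> 3. Output $\bar Z^\top S_{L+1}u_L$.

The vectors $u_t$ are stored implicitly as $Dx_t$, where
$$x_0=R_Xv,\qquad x_t=x_{t-1}-R_WR_W^\top(D^\top S_tD)x_{t-1}.\tag{1}$$
The output is $R_Z^\top(D^\top S_{L+1}D)x_L$. Each step costs $O(d^2)$, plus $O(s)$ per sampled row.

Define the cheap $n\times k$ matrices
$$B_t=-\bar W\bar W^\top N^{L-t}\bar Z\quad(1\le t\le L),\qquad B_{L+1}=\bar Z.$$
Each has $\|B_t\|\le1$, and hence $\|B_t\|_F^2\le k$. Step 2 can be written as
$$u_t=Nu_{t-1}-\bar W\bar W^\top(S_t-I)u_{t-1}.\tag{2}$$
Unrolling this recurrence gives
$$\bar Z^\top S_{L+1}u_L-A_Lv=\sum_{t=1}^{L+1}B_t^\top(S_t-I)u_{t-1}.\tag{3}$$

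**Lemma 5 (Unbiased Products).** Let $V>0$. After preprocessing that takes time $\widetilde O(ns+d^2)$ and succeeds w.h.p., Algorithm 1 runs in time $\widetilde O(d^2+ks/V)$. Its output has mean $A_Lv$ and mean squared error at most $V\|v\|^2$. The same holds for products with $A_L^\top$.

*Proof.* Using Lemma 3(b), choose
$$q_i\ge\min\Big\{1,\ L\|\bar W[i]\|^2+\frac{3(L+1)}V\sum_{t=1}^{L+1}\|B_t[i]\|^2\Big\}$$
with $\sum_iq_i=\widetilde O(d+k/V)$. Since $s\le d$, this gives the running time.

The noise term in (2) has conditional mean zero. Lemma 3(c) therefore gives $\mathbb E\|u_t\|^2\le(1+1/L)\,\mathbb E\|u_{t-1}\|^2$, and so $\mathbb E\|u_t\|^2\le3\|v\|^2$ for all $t\le L$.

The terms in (3) are martingale differences, so the output is unbiased. By Lemma 3(c), its mean squared error is at most
$$\sum_{t=1}^{L+1}\frac V{3(L+1)}\,\mathbb E\|u_{t-1}\|^2\le V\|v\|^2.$$
For $A_L^\top$, exchange $\bar X$ and $\bar Z$ and use $p\le k$. ∎

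Running the same recurrence on all $p$ basis vectors at once gives an explicit approximation. Let $\chi=\min\{s^2,d^{\omega-1}\}$.

**Lemma 6 (Explicit Approximation).** For any $\nu>0$, one can compute w.h.p. a $k\times p$ matrix $\widehat A$ with $\|\widehat A-A_L\|\le\nu$ in time $\widetilde O(ns+d^\omega+k\chi/\nu^2)$.

*Proof.* If $\nu\ge1$, take $\widehat A=0$. Otherwise set
$$U_0=\bar X,\qquad U_t=U_{t-1}-\bar W\bar W^\top S_tU_{t-1},\qquad \widehat A=\bar Z^\top S_{L+1}U_L.$$
As in (1), each $U_t$ is stored as $D$ times an explicit $d\times p$ matrix, so it is cheap.

Once $U_{t-1}$ is known, use Lemma 3(b) to choose the probabilities of $S_t$ so that Lemma 3(d) applies in both of the following cases:

- $Y=[\bar W\ \ U_{t-1}]$ with $\delta=1/L$;
- $Y=[B_t\ \ U_{t-1}]$ with $\delta=\nu/(L+1)$.

If $\|U_{t-1}\|\le2$, both matrices have norm at most $3$. Their off-diagonal blocks then give, w.h.p.,
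$$\|\bar W^\top(S_t-I)U_{t-1}\|\le\frac1L,\qquad\|B_t^\top(S_t-I)U_{t-1}\|\le\frac\nu{L+1}.$$
By (2) and the first bound, induction gives $\|U_t\|\le1+t/L\le2$ for $t\le L$. By (3) and the second bound, $\|\widehat A-A_L\|\le\nu$.

The two choices of $Y$ have squared Frobenius norms at most $r+4p$ and $k+4p$. Hence $S_t$ keeps $m=\widetilde O(d+k/\nu^2)$ rows. We can form $D^\top S_tD$ from sparse outer products in time $O(d^2+ms^2)$, or from $d\times d$ blocks in time $O(d^\omega+md^{\omega-1})$. The rest of the step takes time $O(d^\omega)$. Since $d\chi\le d^\omega$, the bound follows. ∎

## 4 Solver Given an Estimate of Instrument Strength

Fix $\tau\in(0,1]$, which serves as an estimate of $\sigma$. Set
$$L=\lceil\log_2(16/\tau)\rceil,\qquad Q_\tau=A_L^\top A_L+\tau^2I.$$
In this section we show how to apply $Q_\tau^{-1}$. We use the parameters
$$\alpha=\max\{\tau,\sqrt{k/n}\},\qquad\nu=\alpha\sqrt{\chi/s},\qquad V=\alpha\nu/100.$$
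Since $\chi/s=\min\{s,d^{\omega-1}/s\}$, they satisfy
$$1\le\nu/\alpha\le d^{(\omega-1)/4},\qquad k\chi/\nu^2=ks/\alpha^2\le ns.\tag{4}$$

Take $\widehat A$ from Lemma 6, and define the skew-symmetric matrices
$$K=\begin{pmatrix}0&-A_L^\top\\A_L&0\end{pmatrix},\qquad\widehat K=\begin{pmatrix}0&-\widehat A^\top\\\widehat A&0\end{pmatrix}.$$
We condition on the success of the preprocessing in Lemmas 5 and 6. Then $\|K-\widehat K\|\le\nu$. Moreover, Lemma 5 gives a randomized oracle $\mathcal O$ with
$$\mathbb E\,\mathcal O(z)=Kz,\qquad\mathbb E\|\mathcal O(z)-Kz\|^2\le V\|z\|^2.$$

> **Algorithm 2: $\mathtt{Epoch}(b)$**
>
> Set $\eta=1/(2\nu)$ and $z=0$. Repeat the following $\lceil10\nu/\alpha\rceil$ times, then output $z$.
>
> 1. $g=\mathcal O(z)-\widehat Kz$.
> 2. $z'=\big((1+\eta\alpha)I+\eta\widehat K\big)^{-1}\big(z-\eta(g-b)\big)$.
> 3. $g'=\mathcal O(z')-\widehat Kz'$.
> 4. $z\leftarrow z'-\eta(g'-g)$.

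The inverse in step 2 is computed once, in time $O(d^\omega)$.

**Lemma 7 (Progress of an Epoch).** Let $z_*=(\alpha I+K)^{-1}b$. The output of Algorithm 2 satisfies $\mathbb E\|z-z_*\|^2\le\frac14\|z_*\|^2$. The running time is $\widetilde O(ns+d^{(\omega+7)/4})$.

*Proof.* Consider one iteration, conditioned on its starting point $z$. Write
$$E=K-\widehat K,\qquad g=Ez+\xi,\qquad g'=Ez'+\xi'.$$
Let $e=z-z_*$ and $h=z'-z_*$. Let $e^+$ be the error after step 4, and let $f=e^++\eta\xi'$.

Step 2 says that $z-z'=\eta((\alpha I+\widehat K)z'+g-b)$. Together with step 4, this gives
$$f-e=-\eta(\alpha I+K)h,\qquad f-h=-\eta\big(E(h-e)-\xi\big).$$
Put $a=\eta\alpha\le\frac12$. Since $K$ is skew-symmetric and $\eta\|E\|\le\frac12$,
$$\begin{aligned}\|f\|^2&=\|e\|^2+2\langle h,f-e\rangle+\|f-h\|^2-\|e-h\|^2\\&\le\|e\|^2-2a\|h\|^2-\tfrac12\|e-h\|^2+2\eta^2\|\xi\|^2.\end{aligned}$$

The vector $f$ is determined before step 3, and $\xi'$ has conditional mean zero. Hence $\mathbb E\|e^+\|^2=\mathbb E\|f\|^2+\eta^2\mathbb E\|\xi'\|^2$. Because $\eta^2V=a/200$,
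$$2\eta^2\mathbb E\|\xi\|^2+\eta^2\mathbb E\|\xi'\|^2\le\frac a{200}\big(4\|e\|^2+2\,\mathbb E\|h\|^2+6\|z_*\|^2\big).$$
We also have $\frac12\|e-h\|^2+a\|h\|^2\ge\frac a2\|e\|^2$. Combining these bounds,
$$\mathbb E\|e^+\|^2\le(1-0.48a)\|e\|^2+0.03a\|z_*\|^2.$$
The initial error is $-z_*$, and there are at least $5/a$ iterations. The final mean squared error is therefore at most $(\exp(-2.4)+\frac1{16})\|z_*\|^2\le\frac14\|z_*\|^2$.

By Lemma 5, the time is
$$\widetilde O\Big(\frac\nu\alpha\Big(d^2+\frac{ks}{\alpha\nu}\Big)\Big)=\widetilde O\Big(\frac\nu\alpha d^2+\frac{ks}{\alpha^2}\Big),$$
and (4) completes the proof. ∎

**Theorem 8 (Regularized Solver).** After preprocessing that takes time $\widetilde O(ns+d^\omega)$ and succeeds w.h.p., the following holds. Given $b\in\mathbb R^p$ and $\delta\in(0,\frac12)$, we can compute $x$ such that $\|x-Q_\tau^{-1}b\|\le\delta\|b\|$ with probability at least $1-\delta$, in time
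$$\widetilde O\Big(\big(ns+d^{(\omega+7)/4}\big)\big(1+\tau^{-1}\sqrt{k/n}\big)\Big).$$

*Proof.* The preprocessing time follows from Lemmas 5 and 6 and (4).

The matrix $K$ is cheap, so residuals can be computed exactly. To solve $(\alpha I+K)z=b'$, start from zero and repeat
$$z\leftarrow z+\mathtt{Epoch}\big(b'-(\alpha I+K)z\big).$$
By Lemma 7, each repetition halves the root mean squared (RMS) error. After $\lceil\log_2(2\alpha/\tau)\rceil$ repetitions, this error is at most $\frac\tau{2\alpha}\|(\alpha I+K)^{-1}b'\|$.

Next we solve $(\tau I+K)z=(b,0)$. Starting from zero, iterate
$$z\leftarrow z+(\alpha I+K)^{-1}\big((b,0)-(\tau I+K)z\big),$$
applying the inverse by the procedure above.

Let $e$ be the current error. An exact step maps it to $(\alpha-\tau)(\alpha I+K)^{-1}e$, which has norm at most $(1-\tau/\alpha)\|e\|$. The exact correction is $-(\alpha I+K)^{-1}(\tau I+K)e$. It has norm at most $\|e\|$, because $K$ is normal with imaginary eigenvalues and $\tau\le\alpha$. By Minkowski's inequality, an inexact step therefore multiplies the RMS error by at most $1-\tau/(2\alpha)$.

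The solution has norm at most $\|b\|/\tau$. After $O(\frac\alpha\tau\log\frac1{\delta\tau})$ steps, the RMS error is at most $\delta^{3/2}\tau\|b\|$. By Markov's inequality, the error is then at most $\delta\tau\|b\|$ with probability $1-\delta$.

Eliminating the second block shows that the first block of the solution is $\tau Q_\tau^{-1}b$. We output the first block of $z$ divided by $\tau$. ∎

## 5 Solver Without an Estimate of Instrument Strength

We now decrease $\tau$ until a power iteration shows that $Q_\tau$ approximates $H$, and then use $Q_\tau$ as a preconditioner. In the normalized coordinates, the 2SLS fit is
$$X\theta_*+W\beta_*=\bar X\phi_*+P_W(y-\bar X\phi_*),\qquad\phi_*=H^{-1}\bar X^\top Py.\tag{5}$$

> **Algorithm 3: $\mathtt{SolveIV}(W,Z,X,y,\epsilon)$**
>
> 1. Compute $R_W$, $R_Z$ and $R_X$.
> 2. For $\tau=1,\frac12,\frac14,\dots$:
>    - Run the preprocessing of Theorem 8. Let $j=\lceil C\log(2n/\tau)\rceil$ for a large constant $C$.
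>    - Draw a uniform unit vector $g\in\mathbb R^p$, and compute $x$ within $5^{-j}$ of $(\tau^2Q_\tau^{-1})^jg$.
>    - If $\|x\|\le3^{-j}$, leave the loop.
> 3. Starting from $\phi=0$, repeat $O(\log\frac2{\epsilon\tau})$ times, with $P$ and $Q_\tau^{-1}$ applied approximately:
> $$\phi\leftarrow\phi-\tfrac13Q_\tau^{-1}\bar X^\top P(\bar X\phi-y).$$
> 4. Find $\psi$ with $\|\bar W\psi-P_W(y-\bar X\phi)\|\le\epsilon\|y\|/2$.
> 5. Output the $X$ and $W$ coordinates of $R_X\phi+R_W\psi$.

Since $\|\tau^2Q_\tau^{-1}\|\le1$, the vector $x$ in step 2 can be computed by $j$ calls to Theorem 8 with $\delta=5^{-j}/(2j)$.

**Lemma 9.** W.h.p., step 2 ends with $\tau>\sigma/10$ and $\frac13Q_\tau\preceq H\preceq3Q_\tau$.

*Proof.* The largest eigenvalue of $\tau^2Q_\tau^{-1}$ is $\tau^2/(\tau^2+\sigma_{\min}(A_L)^2)$.

If $\sigma_{\min}(A_L)\ge2\tau$, this eigenvalue is at most $\frac15$. Then $\|x\|\le2\cdot5^{-j}\le3^{-j}$, and the loop ends.

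If $\sigma_{\min}(A_L)\le\tau$, the eigenvalue is at least $\frac12$. The component of $g$ along its eigenvector has magnitude at least $(3/4)^j$, except with probability $O(\sqrt p\,(3/4)^j)$. Then $\|x\|\ge(3/8)^j-5^{-j}>3^{-j}$, and the loop continues. The failure probabilities are summable over $\tau$.

By Lemma 4, $\|A_L-A\|\le\tau/16$ and $\sigma_{\min}(A_L)\ge\sigma/2-\tau/16$. The latter is at least $2\tau$ once $\tau\le\sigma/5$. So the final $\tau$ exceeds $\sigma/10$.

At the final $\tau$ we have $\sigma_{\min}(A_L)>\tau$. Consequently,
$$\tfrac12Q_\tau\preceq A_L^\top A_L\preceq Q_\tau,\qquad\tfrac{15}{16}\|A_Lv\|\le\|Av\|\le\tfrac{17}{16}\|A_Lv\|\quad\text{for all }v.$$
Lemma 4(b) now gives $\frac12(\frac{15}{16})^2Q_\tau\preceq H\preceq2(\frac{17}{16})^2Q_\tau$. ∎

*Proof of Theorem 1.* Assume $\epsilon\le1$. Write $Q=Q_\tau$ for the final $\tau$, so that $\tau^2I\preceq Q\preceq2I$. Let $\Delta=\|\phi-\phi_*\|_Q$.

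By Lemma 9, the eigenvalues of $I-\frac13Q^{-1}H$ lie in $[0,\frac89]$. This matrix is self-adjoint in the $Q$ inner product, so an exact iteration of step 3 multiplies $\Delta$ by at most $\frac89$. Also,
$$\|\phi_*\|_Q\le\sqrt3\,\|P\bar X\phi_*\|\le\sqrt3\,\|y\|,\qquad\text{so}\qquad\|\phi\|+\|y\|\le\tau^{-1}(\Delta+3\|y\|).$$

Apply $P$ and $Q^{-1}$ to accuracy $\delta$, using Lemma 4(a) and Theorem 8. This perturbs the iteration by $O(\delta\tau^{-2})(\|\phi\|+\|y\|)$ in the $Q$-norm. Choose $\delta=\epsilon\tau^4(2n)^{-C}$. Then, w.h.p., every iteration satisfies
$$\Delta^+\le0.9\Delta+\epsilon\tau\|y\|/40.$$
At the end of step 3 we therefore have $\Delta\le\epsilon\tau\|y\|/2$, and hence $\|\phi-\phi_*\|\le\epsilon\|y\|/2$.

For step 4, take $\psi=\bar W^\top\sum_{i<\ell}N^i(y-\bar X\phi)$. Then $\bar W\psi=(I-N^\ell)(y-\bar X\phi)$, so $\ell=O(\log\frac2{\epsilon\tau})$ suffices by Lemma 4(a). By (5), the error of the output is at most
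$$\|M\bar X(\phi-\phi_*)\|+\epsilon\|y\|/2\le\epsilon\|y\|.$$

The algorithm runs the preprocessing $O(\log(2/\sigma))$ times and makes $\widetilde O(1)$ calls to Theorem 8. Every call has $\tau>\sigma/10$, so $\tau^{-1}\sqrt{k/n}\le10F^{-1/2}$. This gives the running time. ∎

## 6 Lower Bound for Sampling-Based Preconditioners

In this section $A=Z^\top X$, and $k$ is larger than an absolute constant. Under $\mathbb P_0$, let $X$ have independent standard Gaussian entries, so that $A$ is a standard Gaussian $k\times k$ matrix. The hard distribution $\mathbb P$ has density $\det(A)^2/k!$ with respect to $\mathbb P_0$.

Under $\mathbb P_0$, the variable $\det(A)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_k$ variables. The density therefore has mean $1$ and second moment $(k+1)(k+2)/2$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\mathbb P(\mathcal E)\le2k\sqrt{\mathbb P_0(\mathcal E)}.\tag{6}$$

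The following lemma shows that much of $A^{-1}$ lies outside the directions an algorithm has explored.

**Lemma 10 (Unexplored Directions).** Let $\delta=1/400$. Suppose a randomized procedure adaptively observes products $X^\top u$ and $Xv$. Let $\mathcal L$ be the span of the vectors $u$, and let $\mathcal R$ be the span of the vectors $v$. If $\|P_{\mathcal L}Z\|_F^2\le\delta k$ and $\dim\mathcal R\le\delta k$ always hold, then under $\mathbb P$,
$$\mathbb E\|P_{\mathcal R^\perp}A^{-1}\|_F^2\ge k/4.$$

We first deduce the theorem from the lemma.

*Proof of Theorem 2.* Comparing densities shows that under $\mathbb P$, the matrix $A^\top A$ is Wishart with $k+2$ degrees of freedom. For an $m\times m$ Wishart matrix with $k+2$ degrees of freedom, each diagonal entry of the inverse is distributed as $1/\chi^2_{k+3-m}$ [Mui82]. Taking $m=k$ and using Hölder's and Minkowski's inequalities, we get
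$$\mathbb E\|A^{-1}\|_F^2=k,\qquad\mathbb E\big[\|A^{-1}\|_F^2\mathbf 1_{\mathcal E}\big]=O\big(k\,\mathbb P(\mathcal E)^{1/5}\big).\tag{7}$$

Let $a_1\le\dots\le a_k$ be the singular values of $A$, with left singular vectors $u_1,\dots,u_k$. Interlacing with a principal submatrix of $A^\top A$ of size $k-20$ gives
$$\mathbb E\sum_{i>20}a_i^{-2}\le\frac{k-20}{21}\le\frac k{20}.\tag{8}$$

Suppose an algorithm fails with probability at most $c$ on every input with $F\ge c^2/k^2$. Draw $X$ from $\mathbb P$. Run the algorithm $J=1600$ times with $y=Zb_j$, where the $b_j$ are independent standard Gaussian vectors. The exact answer in run $j$ is $A^{-1}b_j$. Call the output $\hat\theta_j$, and also query $X\hat\theta_j$.

Reading a row is a query $X^\top e_i$. The rows that were read contribute at most $2Jck$ to $\|P_{\mathcal L}Z\|_F^2$, and each further query contributes at most $1$. Thus
$$\|P_{\mathcal L}Z\|_F^2\le3Jck,\qquad\dim\mathcal R\le J(ck+1)\le2Jck.$$
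So Lemma 10 applies when $c$ is small.

Let $\mathcal G$ be the event that the singular values of $X$ lie in $[\sqrt n/2,2\sqrt n]$, that $a_1^2\ge c/k$, and that all runs succeed. The first two conditions imply $F\ge c/(4k^2)\ge c^2/k^2$. The first fails with $\mathbb P_0$-probability $e^{-\Omega(n)}$ [DS01]. By (6), (7) and Markov's inequality,
$$\mathbb P(\mathcal G^c)\le2ke^{-\Omega(n)}+c+Jc,$$
which tends to zero with $c$.

On $\mathcal G$ we have $\|\hat\theta_j-A^{-1}b_j\|\le2\|b_j\|/\sqrt n$. Since every $\hat\theta_j$ lies in $\mathcal R$,
$$\|P_{\mathcal R^\perp}A^{-1}u_i\|\le\Big\|A^{-1}\Big(u_i-\frac1J\sum_j\langle b_j,u_i\rangle b_j\Big)\Big\|+\frac2{J\sqrt n}\sum_j|\langle b_j,u_i\rangle|\,\|b_j\|.$$
Given $A$, the first term has mean square $(\|A^{-1}\|_F^2+\|A^{-1}u_i\|^2)/J\le2\|A^{-1}\|_F^2/J$. The second has mean square at most $4(k+2)/n\le1$.

Use this bound for $i\le20$, use (8) for $i>20$, and use (7) outside $\mathcal G$. This gives
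$$\mathbb E\|P_{\mathcal R^\perp}A^{-1}\|_F^2\le20\Big(\frac{4k}J+2\Big)+\frac k{20}+O\big(k\,\mathbb P(\mathcal G^c)^{1/5}\big).$$
For small $c$ the right side is less than $k/4$, which contradicts Lemma 10. ∎

### 6.1 Proof of Lemma 10

We need one computation, in which $\operatorname{adj}$ denotes the adjugate matrix.

**Lemma 11.** Let $k\ge20$. Let $C$ be an $m\times m$ matrix with at least $0.8k$ squared singular values that are at most $k/10$. Let $\Gamma$ be a standard Gaussian $m\times m$ matrix. Then
$$\mathbb E\|\operatorname{adj}(C+\Gamma)\|_F^2\ge0.3k\;\mathbb E\det(C+\Gamma)^2.$$

*Proof.* By orthogonal invariance, assume $C=\operatorname{diag}(c_1,\dots,c_m)$. Let $e_j$ be the elementary symmetric polynomial of degree $j$ in the $c_i^2$.

Expand each minor of $C+\Gamma$ according to the set of $j$ diagonal entries taken from $C$. Distinct minors of $\Gamma$ are orthogonal in $L^2$, and a minor of size $t$ has second moment $t!$. In the adjugate, a given set of size $j$ appears for $(m-j)^2$ choices of the deleted row and column. Hence
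$$\mathbb E\det(C+\Gamma)^2=\sum_je_j\,(m-j)!,\qquad\mathbb E\|\operatorname{adj}(C+\Gamma)\|_F^2=\sum_je_j\,(m-j)\,(m-j)!.$$

Since $\int_0^\infty x^te^{-x}dx=t!$, the ratio of the second sum to the first is $\mu-1$. Here $\mu$ is the mean of the density on $(0,\infty)$ proportional to $e^{-x}\prod_i(x+c_i^2)$.

The logarithmic derivative of this density is at least $-1+0.8k/(x+0.1k)$. The density is therefore nondecreasing on $(0,0.7k]$, and so $\mu-1\ge0.35k-1\ge0.3k$. ∎

*Proof of Lemma 10.* Condition on the transcript, including the procedure's randomness. The observations are adaptive linear measurements of a Gaussian matrix. Under $\mathbb P_0$, the centered conditional law of $X$ is therefore that of $P_{\mathcal L^\perp}X'P_{\mathcal R^\perp}$, with $X'$ standard Gaussian.

Let $B$ be the conditional mean of $A$ under $\mathbb P_0$, and let $\Sigma=Z^\top P_{\mathcal L^\perp}Z$. Then $A$ has the conditional law of
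$$B+\Sigma^{1/2}\Gamma P_{\mathcal R^\perp},\qquad\text{where }0\preceq\Sigma\preceq I\text{ and }\operatorname{tr}\Sigma\ge(1-\delta)k.$$

*The mean $B$ is small.* Conditionally, $\|A\|_F$ has variance at most $1$ and second moment at least $\|B\|_F^2+(1-2\delta)k^2$. If $\|B\|_F^2>3\delta k^2$, Chebyshev's inequality gives $\|A\|_F\ge(1+\delta/3)k$ with conditional probability at least $\frac34$.

Unconditionally, the event $\|A\|_F\ge(1+\delta/3)k$ has $\mathbb P_0$-probability at most $e^{-\delta^2k^2/18}$, by Gaussian concentration. By (6), for large $k$,
$$\mathbb P\big(\|B\|_F^2\le3\delta k^2\big)\ge0.9.\tag{9}$$

*The unexplored block.* Fix a transcript with $\|B\|_F^2\le3\delta k^2$, and let $\ell=\lceil2\delta k\rceil$. At most $\ell$ eigenvalues of $\Sigma$ are below $\frac12$. Use an eigenbasis of $\Sigma$ for the rows of $A$, in increasing order of eigenvalue. For the columns, use an orthonormal basis that begins with a basis of $\mathcal R$.

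In these bases the entries of $A$ are conditionally independent under $\mathbb P_0$. Condition further on the first $\ell$ rows and the first $\ell$ columns. Then
$$A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&B_{22}+\Lambda\Gamma'\end{pmatrix},$$
where $\Gamma'$ is standard Gaussian and $\Lambda$ is positive diagonal with $\frac12I\preceq\Lambda^2\preceq I$.

Suppose first that $A_{11}$ is invertible, and put $C=\Lambda^{-1}(B_{22}-A_{21}A_{11}^{-1}A_{12})$. The Schur complement formulas give
$$\det A=\det A_{11}\,\det\Lambda\,\det(C+\Gamma'),\qquad(A^{-1})_{22}=(C+\Gamma')^{-1}\Lambda^{-1}.$$
Since $\|\Lambda^{-1}B_{22}\|_F^2\le6\delta k^2$, at most $60\delta k$ squared singular values of $\Lambda^{-1}B_{22}$ exceed $k/10$. The other term in $C$ has rank at most $\ell$. So at least $k-2\ell-60\delta k\ge0.8k$ squared singular values of $C$ are at most $k/10$. Lemma 11 and $\Lambda^{-1}\succeq I$ now give
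$$\mathbb E_{\Gamma'}\big[\det(A)^2\,\|(A^{-1})_{22}\|_F^2\big]\ge0.3k\;\mathbb E_{\Gamma'}\big[\det(A)^2\big].$$
Both sides are polynomials in $A_{11}$, so the inequality also holds when $A_{11}$ is singular.

The conditional law under $\mathbb P$ is the conditional law under $\mathbb P_0$ reweighted by $\det(A)^2$. Thus $\|(A^{-1})_{22}\|_F^2$ has conditional mean at least $0.3k$ under $\mathbb P$. This block is a submatrix of $P_{\mathcal R^\perp}A^{-1}$, so (9) gives the lemma. ∎

## 7 Extensions

### 7.1 Arbitrarily Weak Instruments

The parameter $F$ is computed from the sample. In an overidentified model, the noise alone keeps it away from zero.

**Proposition 12.** Fix $W$ and $Z$ with $k\ge3p$. Let $X=W\Pi_W+Z\Pi_Z+\Xi$, where $\Pi_W$ and $\Pi_Z$ are arbitrary. Suppose the rows of $\Xi$ are i.i.d. centered Gaussian vectors with nonsingular covariance. Then $F\ge10^{-3}$ with probability at least $1-2e^{-k/110}$.

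*Proof.* Multiplying $X$ on the right by an invertible matrix does not change $\sigma$, so assume the covariance is $I$.

The range of $P$ contains a subspace of dimension $k-p$ that is orthogonal to the columns of $PZ\Pi_Z$. The projection of $X$ onto this subspace is a standard Gaussian $(k-p)\times p$ matrix. By [DS01], except with probability $e^{-k/110}$,
$$\sigma_{\min}(PX)\ge\sqrt{k-p}-\sqrt p-0.139\sqrt k\ge0.1\sqrt k.$$
Also $\|(M-P)X\|\le\|\Xi\|\le3\sqrt n$, except with probability $e^{-n/2}$. On both events,
$$\sigma^2\ge\frac{0.01k}{0.01k+9n}\ge\frac{k}{901n}.\qquad∎$$

### 7.2 Bias-Adjusted Estimators

With many instruments, 2SLS is often replaced by
$$\theta_a=\big(X^\top(P-aM)X\big)^{-1}X^\top(P-aM)y,$$
with $\beta_a$ obtained by regressing $y-X\theta_a$ on $W$. Bias-adjusted 2SLS uses $a=(k-2)/n$ [DN01].

**Corollary 13.** Theorem 1 holds for $(\theta_a,\beta_a)$ whenever $0\le a\le\sigma^2/2$. In particular, it holds for bias-adjusted 2SLS when $k\ge2$ and $F\ge2$.

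*Proof.* Let $H_a=\bar X^\top(P-aM)\bar X$. Since $\bar X^\top M\bar X\preceq H/\sigma^2$, we have $\frac12H\preceq H_a\preceq H$. By Lemma 9, $\frac16Q_\tau\preceq H_a\preceq3Q_\tau$.

Replace $P$ by $P-aM$ in step 3 of Algorithm 3. The contraction factor becomes $\frac{17}{18}$, and the solution has $Q_\tau$-norm at most $6\|y\|/\tau$. The proof of Theorem 1 then applies with $\delta$ smaller by a factor of $\tau$. ∎

### 7.3 Off-Policy Evaluation

Let $\Phi\in\mathbb R^{n\times k}$, of full column rank, hold the features of $n$ state-action pairs. Let $\Phi'$ hold the features of their successors under a target policy. Suppose the rows of both have at most $s$ nonzeros. For rewards $y$ and discount $\gamma$, the LSTD estimator solves
$$\Phi^\top(\Phi-\gamma\Phi')\theta_*=\Phi^\top y.$$
The transitions may be collected in any way. Define
$$\sigma_0=\sigma_{\min}\Big((\Phi^\top\Phi)^{-1/2}\Phi^\top(\Phi-\gamma\Phi')(\Phi^\top\Phi)^{-1/2}\Big),\qquad C_0=\max_{\theta\ne0}\frac{\gamma\|\Phi'\theta\|}{\|\Phi\theta\|}.$$
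The population version of $\sigma_0$ governs the statistical error of LSTD [PKBK23].

**Corollary 14.** If $n\ge(1+C_0)^2k/\sigma_0^2$, then one can compute w.h.p. a vector $\theta$ with $\|\Phi(\theta-\theta_*)\|\le\epsilon\|y\|$ in time $\widetilde O(ns+k^\omega+k^{(\omega+7)/4})$.

*Proof.* Take $r=0$, $Z=\Phi$ and $X=\Phi-\gamma\Phi'$, so that 2SLS coincides with LSTD. For every $\theta$,
$$\sigma_0\|\Phi\theta\|\le\|PX\theta\|\le\|X\theta\|\le(1+C_0)\|\Phi\theta\|.$$
Hence $\sigma\ge\sigma_0/(1+C_0)$ and $F\ge1$. Apply Theorem 1 with accuracy $\epsilon\sigma_0$, noting that $\sigma_0\ge n^{-1/2}$. ∎
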